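# The Cost of Mixing in Data-Driven Quickest Change Detection for (Hidden) Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how model size and mixing time limit data-driven quickest change detection. A monitored stream is compared with an independent reference stream. Neither the pre- nor the post-change model is known. The detector is given a bound $t$ on the mixing time and a lower bound $\varepsilon$ on the size of the change. Its average run length must be at least $\psi$, and its probability of a false alarm by time $n$ at most $n/\psi$. Let $N(K)$ be the known sample complexity of the corresponding two-sample test for independent data on $K$ symbols. For $k$-state Markov chains whose second-order stationary distributions are $\varepsilon$ apart in $\ell_1$, the minimax worst-case delay is shown to be
$$\Theta\big(N(k^2)+t\,N(k)\big),$$
provided $\varepsilon$ is below an absolute constant and $\psi\ge(kt/\varepsilon)^8$. Thus the mixing time multiplies only the cost of testing the states, and not that of testing the transitions. The bound is attained with constant amortized work per sample. For hidden Markov models with $s$ symbols, $k\le\min\{s,\log\psi\}$ hidden states and $\varepsilon$-separated observation marginals, the minimax delay is $\Theta(N(s)+tN(k))$ under the analogous conditions on $\varepsilon$ and $\psi$.

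## I. Introduction

Quickest change detection (QCD) asks for an alarm soon after the law of a data stream changes, and for few alarms before it does [1], [2]. In many applications the samples are dependent and no model is available, but there is a reference stream from the normal regime.

Zhang, Sun, Herrera and Zou [3] study this data-driven problem for uniformly ergodic Markov models and hidden Markov models (HMMs). They compare the empirical distributions of consecutive pairs in the two streams by maximum mean discrepancy (MMD). They prove that the worst-case average detection delay (WADD) is logarithmic in the average run length (ARL).

The factor in front of the logarithm grows with both the size of the model and its mixing time $t$. On $k$ states with the delta kernel, a change of size $\varepsilon$ in $\ell_1$ can have MMD of order $\varepsilon/k$. The guarantee in [3] then requires blocks of order $tk^2/\varepsilon^2$. One can instead keep one pair in roughly every $t$ and use an optimal test for independent data, but this still multiplies the whole cost by $t$. This paper determines how much of that cost is necessary.

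### A. Related Works

Model-based QCD for dependent data is treated in [2], [5]. Markov models with an unknown post-change kernel are studied in [6], and with both kernels unknown in [3], [4], [7], [8]. Asymptotically optimal sequential tests for finite Markov chains are given in [9]. These works do not determine the joint minimax dependence on the number of states and the mixing time.

For independent samples on $K$ symbols, two-sample testing is studied in [10]–[13]. With separation $\varepsilon$ and error probability $\exp(-L)$, its sample complexity is of order [13]
$$N_L(K)=\frac{K^{2/3}L^{1/3}}{\varepsilon^{4/3}}+\frac{\sqrt{KL}+L}{\varepsilon^2}.\tag{1}$$
Testing a Markov chain against a known one is studied in [14]–[17]. Two unknown chains are compared in [18] under the largest row-wise distance, which requires covering the state space. Estimation of the second-order distribution is studied in [19].

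We borrow several ideas:

- flattening heavy symbols [12];
- betting on a learned score [20];
- harvesting independent samples from the exits of a state [14];
- reduced convex hulls [23].

The hard instances for independent data come from [11]–[13], [22].

### B. Major Contributions

Write $L=\log\psi$ and $N=N_L$. The lower bounds below assume that $\varepsilon$ is small, that $\psi$ exceeds a fixed polynomial in the other parameters, and that the false alarm constraint (4) holds.

For Markov models on $k$ states, we prove that the minimax WADD is $\Theta(N(k^2)+tN(k))$ (Theorems 1 and 2). The constants are absolute. We assume neither reversibility nor a lower bound on the stationary probabilities. For fixed $\varepsilon$ and $L\le k$, the minimax delay is of order
$$\big(k^{4/3}+t\,k^{2/3}\big)L^{1/3}.$$
In this range, dependence costs only a constant factor until $t$ reaches $k^{2/3}$.

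The main difficulty is that a slowly mixing chain may visit a state in a few long bursts, or miss it altogether. The two streams then cannot be compared state by state. We show that nearly all transitions out of such states lie in a set of size $O(kt)$. We also show that a change on any unknown set of this size can be detected at cost $tN(k)$.

For HMMs with $k\le s$ hidden states, $s$ symbols and separated observation marginals, we prove a lower bound of order $N(s)+tN(k)$ and an upper bound of order $N_{L+k}(s)+t(L+k)/\varepsilon^2$ (Theorem 3). These match when $k\le L$. We do not settle the case of larger $k$, and we do not claim that the HMM test is computationally efficient.

## II. Problem Formulation

Throughout, $k,s,t\ge2$ are integers, $0<\varepsilon\le1$ and $\psi\ge3$. The letters $c,C$ denote positive absolute constants that may change from line to line.

*Markov Models*: Let $\{X_n\}$ and $\{Y_n\}$ be independent chains on $[k]=\{1,\dots,k\}$ with arbitrary initial states. The reference chain $Y$ has kernel $P$. The state $X_n$ is drawn from $P(X_{n-1},\cdot)$ for $n<\tau$, and from $Q(X_{n-1},\cdot)$ for $n\ge\tau$. Both kernels have mixing time at most $t$. For $P$, with stationary distribution $\pi_P$, this means $\max_x\|P^t(x,\cdot)-\pi_P\|_{\rm TV}\le1/4$, and it implies [25]
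$$\max_x\|P^{jt}(x,\cdot)-\pi_P\|_{\rm TV}\le2^{-j},\qquad j\ge0.\tag{2}$$
As in [3], [4], the change is measured through the second-order distribution $\widetilde\pi_P(x,y)=\pi_P(x)P(x,y)$. The pair $(P,Q)$ is *$\varepsilon$-separated* if $\|\widetilde\pi_P-\widetilde\pi_Q\|_1\ge\varepsilon$.

*Hidden Markov Models*: The chains above are hidden. Given the chains, each state independently emits a symbol in $[s]$. The emission kernel is $P'$, except that the monitored stream uses $Q'$ from time $\tau$ on. Let $\pi'_P=\sum_x\pi_P(x)P'(x,\cdot)$, and define $\pi'_Q$ likewise. The two models are *$\varepsilon$-separated* if $\|\pi'_P-\pi'_Q\|_1\ge\varepsilon$.

A stopping time $T$ may use the observations of both streams, independent randomization, and the parameters $k,s,t,\varepsilon,\psi$. Let $\mathcal F_n$ be the whole history up to time $n$, including the hidden states. Define
$$\mathrm{WADD}(T)=\sup_{\tau\ge1}\operatorname{ess\,sup}\mathbb E_\tau[(T-\tau)^+\mid\mathcal F_{\tau-1}].\tag{3}$$
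For every pre-change model in the class and all initial states, we require
$$\mathbb E_\infty[T]\ge\psi\quad\text{and}\quad\mathbb P_\infty(T\le n)\le n/\psi\ \text{ for all }n.\tag{4}$$
The second condition excludes rules that offset frequent early false alarms by rare long runs. Its importance for composite pre-change classes is explained in [24]. Theorem 2 also gives a lower bound under the ARL constraint alone.

The *minimax delay* is the infimum, over $T$ satisfying (4), of the supremum of $\mathrm{WADD}(T)$ over $\varepsilon$-separated pairs and initial states. We denote it by $D_{\rm M}$ for Markov models and by $D_{\rm H}$ for HMMs.

### A. Block Tests

Like [3], we use non-overlapping blocks. A *block test of length $m$* reads $m$ steps of both streams. From any initial states, it rejects with probability at most $1/\psi$ if there is no change, and at least $1/4$ if the block follows an $\varepsilon$-separated change.

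Run such a test on successive blocks, and let $T$ be the end of the first block that it rejects. Then (4) holds. The first full post-change block starts within $m$ steps of $\tau$, and the expected number of such blocks needed is at most four. Hence
$$\mathrm{WADD}(T)\le5m.\tag{5}$$

### B. A Basic Two-Sample Test

Call a Markov chain *fast* if its kernel $M$ has an invariant law $\nu$ with $\sup_z\|M(z,\cdot)-\nu\|_{\rm TV}\le1/64$. We write $\nu f=\int f\,d\nu$. The following proposition is proved in Appendix B.

**Proposition 1.** *Let $Z,Z'$ be independent fast chains on the same space, with invariant laws $\nu,\nu'$ and arbitrary initial states. Let $\phi=(\phi_a)_{a\in I}$ be countably many features with $0\le\phi_a\le b$ and $\sum_a\phi_a\le1$. Let $K\ge1$ and $n\ge CN(K)$. There is a test, depending only on $b,K,n,\varepsilon,\psi$ and the features of $3n$ steps of each chain, such that:*

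1. *If $\nu=\nu'$, it rejects with probability at most $1/(3\psi)$.*
2. *If some $I_0\subseteq I$ has $|I_0|\le K/b$ and $\sum_{a\in I_0}|\nu\phi_a-\nu'\phi_a|\ge\varepsilon/64$, it rejects with probability at least $1/2$.*

The test does not need to know $I_0$.

## III. Markov Models

We first split a change into three parts. For a kernel $P$, define
$$G_P(y,x)=\sum_{j=0}^{t-1}P^j(y,x),\qquad g_P(x)=G_P(x,x)\ge1.$$
By the strong Markov property, $G_P(y,x)\le g_P(x)$. Let
$$E_P=\{(x,y):G_P(y,x)\ge g_P(x)/2\}.$$
Intuitively, $g_P(x)$ is the size of a burst of visits to $x$, and $E_P$ contains the transitions that keep a burst going. Call $x$ *regular* for $P$ if $\pi_P(x)/g_P(x)\ge\varepsilon/(32k)$.

Let $U$ be the set of states that are regular for both $P$ and $Q$. Put $E=E_P\cup E_Q$, $\Delta=\widetilde\pi_P-\widetilde\pi_Q$ and $\underline\pi(x)=\min\{\pi_P(x),\pi_Q(x)\}$.

**Lemma 1.** *We have $|E|\le4kt$. If $(P,Q)$ is $\varepsilon$-separated, then at least one of*
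$$\Delta_1=\|\pi_P-\pi_Q\|_1,\qquad\Delta_2=\sum_{e\in E}|\Delta(e)|,\qquad\Delta_3=\sum_{x\in U}\underline\pi(x)\|P(x,\cdot)-Q(x,\cdot)\|_1$$
*is at least $\varepsilon/8$.*

*Proof.* For each $y$ we have $\sum_xG_P(y,x)=t$, so at most $2t$ states $x$ satisfy $G_P(y,x)\ge1/2$. Thus $|E_P|\le2kt$, and the same holds for $Q$.

Next,
$$\sum_yP(x,y)\big(g_P(x)-G_P(y,x)\big)=1-P^t(x,x)\le1.$$
All terms are nonnegative. Therefore
$$\sum_{y:(x,y)\notin E_P}P(x,y)\le2/g_P(x).\tag{6}$$

Suppose $x$ is not regular for $P$. By (6), the $\widetilde\pi_P$-mass of row $x$ outside $E$ is at most $\varepsilon/(16k)$. The corresponding $\widetilde\pi_Q$-mass exceeds it by at most $|\pi_P(x)-\pi_Q(x)|+\sum_{y:(x,y)\in E}|\Delta(x,y)|$. Hence
$$\|\Delta(x,\cdot)\|_1\le|\pi_P(x)-\pi_Q(x)|+2\sum_{y:(x,y)\in E}|\Delta(x,y)|+\frac{\varepsilon}{8k}.$$
By symmetry, this holds for every $x\notin U$. For $x\in U$, we use
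$$\|\Delta(x,\cdot)\|_1\le|\pi_P(x)-\pi_Q(x)|+\underline\pi(x)\|P(x,\cdot)-Q(x,\cdot)\|_1.$$
Summing over $x$ gives $\varepsilon\le\Delta_1+2\Delta_2+\Delta_3+\varepsilon/8$, which proves the claim. ∎

We now construct one test for each part. None of them needs to know $E$ or $U$.

*Test 1 (states).* Keep every $6t$-th state of each stream. Apply Proposition 1 to the indicators of the states, with $b=1$, $K=k$ and $n=\lceil CN(k)\rceil$.

*Test 2 (bursts).* Let $\beta=1-1/t$. Cut each stream into windows, each preceded by a gap of $6t$ steps. A window contains $\Lambda$ transitions, where $\mathbb P(\Lambda>j)=\beta^j$ for $j\ge0$. These lengths are drawn independently for all windows of both streams.

Number the transitions of a window $0,1,\dots,\Lambda-1$. If transition $j$ is the $u$-th occurrence of $e\in[k]^2$ in the window, set
$$\phi_{e,u}=\beta^j/t.$$
All other features are zero, so $\sum\phi_{e,u}\le1$. Apply Proposition 1 with $b=1/t$, $K=20k$ and $n=\lceil CN(20k)\rceil$. Do not reject if either stream needs more than $168nt$ steps to supply its $3n$ windows.

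*Test 3 (exits).* Let $n=\lceil CN(k^2)\rceil$, $r=2\lceil\log_2(200k)\rceil$ and $\ell=\lceil48n/r\rceil$. Read $2r$ stretches of $\ell$ transitions from each stream, each preceded by a gap of $rt$ steps. The first stage ends with stretch $r$, and the rest is the second stage.

Let $\ell q(x)$ be the smallest number of exits from $x$ in any first-stage stretch of either stream. Then $\sum_xq(x)\le1$. For each stream, draw $3n$ independent labels, equal to $x$ with probability $q(x)$ and blank otherwise. Replace each label $x$ by the next unused second-stage transition out of $x$ in that stream.

Do not reject if the supply of transitions runs out. Otherwise apply Proposition 1 to the indicators of the transitions, with $b=1$ and $K=k^2$. A blank has all features zero.

We run the three tests on the same block and reject if any of them does. Since $r^2\le Ck^{1/3}$, they fit in a block of length $m\le C(N(k^2)+tN(k))$. Let $T$ be the resulting stopping time. With hash tables for the counts, the expected work is $O(m)$ arithmetic operations per block.

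**Theorem 1.** *The stopping time $T$ satisfies (4). For every $\varepsilon$-separated pair of kernels on $[k]$ with mixing time at most $t$,*
$$\mathrm{WADD}(T)\le C\big(N(k^2)+tN(k)\big).$$

*Proof.* By (5) and Lemma 1, it suffices to show that Test $i$ has level $1/(3\psi)$, and has power at least $1/4$ when $\Delta_i\ge\varepsilon/8$. For Test 1, this follows from (2) and Proposition 1.

*Test 2.* By (2), the windows form a fast chain. Its invariant law is that of a window started from stationarity. The level follows from Proposition 1.

Fix $e=(x,y)$. In an unending stationary $P$-chain, let $T_u$ be the index of the $u$-th occurrence of $e$, with $T_u=\infty$ if there is none. The stationary mean of $\phi_{e,u}$ is $t^{-1}\mathbb E\beta^{2T_u}$. By the strong Markov property, it has the form $\alpha\rho^{u-1}$, where
$$\frac1{1-\rho}=1+\sum_{j\ge1}\beta^{2j}P^{j-1}(y,x)P(x,y)\le1+tP(x,y).$$
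The sum of these means over $u$ is
$$t^{-1}\sum_{j\ge0}\beta^{2j}\,\widetilde\pi_P(e)=\frac{\widetilde\pi_P(e)}{1+\beta}.$$
The same statements hold for $Q$.

Let $J_e=\lceil1+tP(e)+tQ(e)\rceil$, so that $\rho^{J_e}\le1/2$ for both kernels. Let $\delta_{e,u}$ be the difference of the two stationary means, and put
$$D_i=\sum_{iJ_e<u\le(i+1)J_e}\delta_{e,u},\qquad i\ge0.$$
Then $D_i=av^i-a'v'^{\,i}$ for some $a,a'$ and some $v,v'\in[0,1/2]$. Direct calculation gives
$$\sum_{i\ge0}D_i=\frac{(1-v-v')D_0+D_1}{(1-v)(1-v')}.$$
The left side has absolute value at least $|\Delta(e)|/2$. Hence
$$|\Delta(e)|\le8\sum_{u\le2J_e}|\delta_{e,u}|.\tag{7}$$

Take $I_0=\{(e,u):e\in E,\ u\le2J_e\}$. The entries of each kernel sum to $k$, so
$$|I_0|\le4|E|+4kt\le20kt=K/b.$$
If $\Delta_2\ge\varepsilon/8$, then (7) gives $\sum_{I_0}|\delta_{e,u}|\ge\varepsilon/64$. Without the length limit, the power is therefore at least $1/2$. Each stream needs $21nt$ steps on average, so by Markov's inequality the limit costs at most $1/4$.

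*Test 3.* Condition on the first stage. Generate the rest of each chain from independent infinite lists, one for each state. The $j$-th exit from $x$ goes to the $j$-th entry of its list, and the entries are i.i.d. from row $x$ of the kernel.

Consider the ideal test that reads these lists directly and never runs out. Its two samples are independent and i.i.d., with laws $q(x)Q(x,y)$ and $q(x)P(x,y)$ on the non-blank outcomes. The actual test either agrees with the ideal test or does not reject. This proves the level.

For the power, we bound the probabilities of two bad events. By (2), the joint law of the $4r$ stretches is within $4r2^{-r}\le1/50$ in total variation of that of independent stationary stretches. We compute under the latter law.

First, $q$ may be too small. Split $\sum_{j<J}(P^j(x,x)-\pi_P(x))$ into runs of $t$ terms, the last possibly shorter. The run starting at $it$ equals $(P^{it}(x,\cdot)-\pi_P)f$ for a function $0\le f\le g_P(x)$. By (2), the whole sum is at most $2g_P(x)$ for every $J$. Thus the number of exits from $x$ in a stretch has variance at most $4\ell\pi_P(x)g_P(x)$, and likewise for $Q$. For $x\in U$, Chebyshev's inequality gives
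$$\mathbb P\big(q(x)<\underline\pi(x)/2\big)\le2r\,\frac{512k}{\varepsilon\ell}\le\frac1{100}.$$
The last step uses $r\ell\ge Ck^{4/3}/\varepsilon$ with $C$ large. By Markov's inequality, except with probability $1/50$, the states with $q(x)\ge\underline\pi(x)/2$ carry at least half of $\Delta_3$. If $\Delta_3\ge\varepsilon/8$, the two ideal laws are then at least $\varepsilon/32$ apart in $\ell_1$.

Second, the supply may run out. Fix a stream and a state with $\ell q(x)\ge1$. A supply below $r\ell q(x)/2$ forces at least $r/2$ second-stage counts to lie strictly below all first-stage counts of that stream. By exchangeability, this has probability at most $2^{-r/2}$. The demand is binomial with mean at most $r\ell q(x)/16$. By Chernoff's bound, it exceeds $r\ell q(x)/2$ with probability at most $2^{-r/2}$. Summing over states and streams gives $4k2^{-r/2}\le1/50$.

Under the true law, each bad event has probability at most $2/50$. The power is at least $\frac12(1-\frac2{50})-\frac2{50}>\frac14$. ∎

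We next show that both terms are necessary.

**Theorem 2.** *There is an absolute $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and $\psi\ge(kt/\varepsilon)^8$,*
$$D_{\rm M}\ge c\big(N(k^2)+tN(k)\big).$$
*If only $\mathbb E_\infty[T]\ge\psi$ is required, the bound holds with the first term of (1) deleted. In particular, it holds in full under the ARL constraint alone when $L\ge\varepsilon^4k^2$.*

*Proof.* Suppose $\mathrm{WADD}(T)\le D<\infty$ for all separated pairs, and let $n=\lfloor4D\rfloor+1$. Since $\varepsilon_0$ is small, it suffices to prove the bound for $n$. We have $N(k^2)+tN(k)\le C\sqrt\psi$, so we may assume $n\le\sqrt\psi$.

The event $\{T\le n\}$ has probability at most $\psi^{-1/2}$ without a change. It has probability at least $3/4$ after a separated change at $\tau=1$. We turn it into a test for independent samples from two distributions $p,q$, and apply Proposition 2 of Appendix C.

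*The term $tN(k)$.* For $p$ on $[k]$, let the chain jump to a fresh sample from $p$ with probability $2/t$, and otherwise stay. Its mixing time is at most $t$, and its stationary distribution is $p$. The chains built from $p$ and $q$ are thus $\|p-q\|_1$-separated.

Simulate $n$ steps of both chains from a fixed state. Do not reject if either needs more than $32n/t$ samples, which has probability at most $1/8$. Proposition 2 gives $32n/t\ge cN(k)$.

*The term $N(k^2)$.* For $k\le4$, this follows from the first term. Otherwise let $k'=\lfloor(k-1)/2\rfloor$, and let $p$ be a distribution on $[k']^2$. Use one hub, $k'$ row states and $k'$ column states.

The chain stays at the hub with probability $7/8$. Otherwise it draws $(x,y)$ from $p$ and visits row $x$, then column $y$, then the hub. States that are never entered lead to the hub. This is a Markov chain. From any state, it is at the hub after two steps with probability at least $3/4$, and the hub has stationary mass $4/5$. Its mixing time is therefore at most 2.

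The transition from row $x$ to column $y$ has stationary mass $p(x,y)/10$. Starting from the hub, $n$ steps use at most $n$ samples. Proposition 2 gives $n\ge cN(k'^2)\ge cN(k^2)$.

*The ARL constraint alone.* In either construction, fix $p$ to be the distribution $p_0$ of Proposition 2. As in [2], some $j$ satisfies $\mathbb P_\infty(T>jn)>0$ and
$$\mathbb P_\infty(T\le(j+1)n\mid T>jn)\le n/\psi,$$
since otherwise $\mathbb E_\infty[T]<\psi$. Simulate the history up to time $jn$ conditionally on $T>jn$. This does not involve $q$. Then continue as above, with $\tau=jn+1$.

If a chain is at a row state at time $jn$, simulate its next step using $p_0$. For $|q-p_0|\le p_0/8$, this changes the law by at most $1/7$ in total variation. The power remains at least $1/2$, so the second part of Proposition 2 applies.

Finally, the first term of (1) is at most the second when $L\ge\varepsilon^4K$. ∎

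## IV. Hidden Markov Models

When the states are hidden, their exits cannot be harvested. We use a different fact. Given the hidden path, the mean histogram of any window lies in the span of the $k$ emission distributions. The slow fluctuations are thus confined to $k$ dimensions, and a linear classifier can be chosen to tolerate them.

Let $L'=L+k$. For large absolute constants $C_1,C_2,C_3$, set
$$r=\lceil C_1L'\rceil,\qquad\ell=\Big\lceil C_2\Big(\frac t{\varepsilon^2}+\frac{N_{L'}(s)}{L'}\Big)\Big\rceil,\qquad R=\lceil C_3r\rceil,\qquad n=r\ell.$$
Cut each stream into windows of $\ell$ observations, each preceded by a gap of $10t$ steps. Independent fair coins mark each observation as a *weight* or a *score* observation. For a window $Z$, let $\phi(Z)\in\mathbb R^s$ be the histogram of its score observations divided by $\ell$.

The first $r$ windows of each stream are used for training. Denote their histograms by $\phi_1,\dots,\phi_{2r}$. Let $n\hat\sigma_a$ be the number of weight observations equal to $a$ in these windows. Define
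$$w_a=\frac1{\hat\sigma_a+1/s},\qquad W=\operatorname{diag}(w),\qquad\Psi(Z)=\big(\langle W\phi_i,\phi(Z)\rangle\big)_{i\le2r}.$$
Compute $\Psi$ on the next $R$ windows of each stream. Reject if, for some halfspace of $\mathbb R^{2r}$, the fractions of monitored and reference windows in it differ by at least $1/4$.

**Lemma 2.** *Map the windows of one stream, with no change among them, into a fixed $v$-dimensional space. Let $\alpha\le1/2$. If there are at least $C(v+\log(1/\alpha))$ windows, then with probability at least $1-\alpha$ the empirical and stationary probabilities of every halfspace differ by at most $1/100$.*

*Proof.* By (2), the windows can be coupled successively to i.i.d. stationary windows, with conditional mismatch probability at most $2^{-10}$ at each step. With the required probability, Chernoff's bound limits the fraction of mismatches to $1/200$, and the Vapnik–Chervonenkis inequality [26] limits the deviation of the i.i.d. windows to $1/200$. ∎

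**Theorem 3.** *For HMMs with $k$ hidden states, $s$ symbols, mixing time at most $t$ and $\varepsilon$-separated observation marginals,*
$$D_{\rm H}\le C\Big(N_{L+k}(s)+\frac{t(L+k)}{\varepsilon^2}\Big).$$
*If $k\le s$, $\varepsilon\le\varepsilon_0$ and $\psi\ge(st/\varepsilon)^8$, then*
$$D_{\rm H}\ge c\big(N(s)+tN(k)\big).$$
*If in addition $k\le L$, both bounds are of order $N(s)+tL/\varepsilon^2$.*

*Proof.* Condition on the training windows. Without a change, $\Psi$ has the same stationary law in both streams. Lemma 2, with $v=2r$ and $\alpha=1/(2\psi)$, shows that the test has level $1/\psi$.

After a separated change, apply Proposition 3 of Appendix D. With probability at least $1/2$, some halfspace has stationary probabilities under the two models that differ by at least $1/2$. By Lemma 2, the power is at least $\frac12(1-1/\psi)\ge\frac14$. The block length is $(r+R)(\ell+10t)\le CL'\ell$, so (5) gives the upper bound.

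For the lower bound, use the reduction in the proof of Theorem 2. Letting every hidden state emit from $p$ gives the term $N(s)$. Observing the first chain of that proof without noise gives the term $tN(k)$. ∎

The upper bound also covers changes that are visible only in consecutive pairs, as in [3]. Grouping the samples into disjoint pairs gives an HMM with $k^2$ hidden states, $s^2$ symbols and mixing time at most $t$. It likewise covers continuous observations that remain $\varepsilon$-separated after a given quantization into $s$ cells.

## V. Conclusion

For finite Markov models, with $\varepsilon$ small and $\psi$ at least polynomially large, we determined the minimax delay of data-driven QCD under (4) up to absolute constants. The transitions cost as much to test as independent data, and the mixing time multiplies only the cost of the states. The same form holds for HMMs with separated marginals and at most $\min\{s,\log\psi\}$ hidden states. Whether it holds for more hidden states, and whether an efficient HMM test attains it, remain open.

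## Appendix

### A. Lemmas 3 and 4 and Proofs

The first lemma is a Bernstein-type bound (compare [21]) that holds from every initial state.

**Lemma 3.** *Let $Z$ be a fast chain with invariant law $\nu$.*

1. *In stationarity, $\operatorname{Var}\sum_{i=1}^nh(Z_i)\le2n\operatorname{Var}_\nu h$.*
2. *If $|h|\le1/4$, then for every $Z_0$,*
$$\mathbb E\exp\sum_{i=1}^nh(Z_i)\le\tfrac54\exp\big(n(\nu h+2\nu h^2)\big).$$

*Proof.* By Cauchy–Schwarz,
$$|(M-\nu)f(z)|^2\le\tfrac1{32}\big(Mf^2(z)+\nu f^2\big).$$
Thus $M-\nu$ has operator norm at most $1/4$, both in $L^2(\nu)$ and in the supremum norm. Summing covariances proves part 1.

Define $u_0=1$, $\lambda_j=\nu(e^hu_j)$ and $u_{j+1}=M(e^hu_j)/\lambda_j$. Then $\nu u_j=1$, $\lambda_j\ge e^{-1/4}$, and
$$u_{j+1}-1=(M-\nu)(e^hu_j-1)/\lambda_j.$$
In either norm, $\|u_{j+1}-1\|\le\frac14e^{1/2}(\|u_j-1\|+\|h\|)$. By induction, $\|u_j-1\|\le\|h\|$. Therefore
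$$\lambda_j=\nu e^h+\nu\big((e^h-1)(u_j-1)\big)\le1+\nu h+2\nu h^2.$$
The expectation in part 2 equals $u_n(Z_0)\prod_{j<n}\lambda_j$, and $u_n\le5/4$. ∎

**Lemma 4.** *Let $\sigma_a\ge0$ with $\sum_a\sigma_a\le2$, and let $0\le w_a\le K/b$ be random. Call $a$ bad if $w_a\sigma_a>4$. Suppose that $\mathbb P(a\text{ is bad})\le2\exp(-n\sigma_a/(16b))$. Then*
$$H=\sum_{a\text{ bad}}w_a^2\sigma_a^3+\frac bn\sum_aw_a^2\sigma_a^2$$
*satisfies $\mathbb EH\le C\kappa$, where $\kappa=K/n+(K/n)^2$.*

*Proof.* If $a$ is not bad, then $w_a^2\sigma_a^2\le4K\sigma_a/b$. These indices contribute at most $8K/n$. For the bad indices, use $w_a\le K/b$ and
$$\sigma^j\exp(-n\sigma/(16b))\le C(b/n)^j,\qquad j=1,2.$$
Their expected contribution to each of the two terms is at most $C(K/n)^2$. ∎

### B. Proof of Proposition 1

Split each chain into three runs of $n$ steps. Let $\hat\mu_j,\hat\mu'_j$ be the averages of $\phi$ over run $j$. Set
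$$w_a=\frac1{\hat\mu_{1,a}+\hat\mu'_{1,a}+b/K},\qquad\hat\delta=\hat\mu_2-\hat\mu'_2,\qquad f(z)=\theta\langle W\hat\delta,\phi(z)\rangle.$$
Here $W=\operatorname{diag}(w)$ and $\theta=c_1\min\{1,\varepsilon^2/\kappa\}$, with $\kappa$ as in Lemma 4 and $c_1$ a small absolute constant. Let $h$ be $f$ clipped to $[-1/16,1/16]$. The test rejects if
$$S=\sum_{i=2n+1}^{3n}\big[h(Z_i)-h(Z'_i)-4h(Z_i)^2-4h(Z'_i)^2\big]\ge L+2.$$

Condition on the first two runs, and apply Lemma 3 to the functions $\pm h\pm4h^2$, whose absolute values are at most $\frac54|h|$. This gives
$$\mathbb Ee^S\le\tfrac{25}{16}e^{n(\nu-\nu')h},\qquad\mathbb Ee^{-S}\le\tfrac{25}{16}e^{-nJ},$$
where $J=(\nu-\nu')h-8(\nu+\nu')h^2$. The first bound proves part 1.

By the second bound, the test rejects with conditional probability at least $0.97$ if $nJ\ge L+6$. It suffices to show that this event has probability at least $3/4$. At a cost of $4/64$ in probability, we may assume that the first two runs of the two chains are four independent stationary runs.

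Put $\delta=(\nu-\nu')\phi$, $\sigma=(\nu+\nu')\phi$ and $\Gamma=(\nu+\nu')(\phi\phi^\top)$. The assumptions on $\phi$ and Lemma 3 give
$$\Gamma\preceq\operatorname{diag}(\sigma),\qquad0\le\Gamma_{aa'}\le b\sigma_a,\qquad\sum_{a'}\Gamma_{aa'}\le\sigma_a,\qquad\operatorname{Cov}\hat\delta\preceq\frac{2\Gamma}n.$$
Since $\sum_{a\in I_0}1/w_a\le3$, Cauchy–Schwarz gives $A:=\langle\delta,W\delta\rangle\ge c\varepsilon^2$.

If $w_a\sigma_a>4$, then $\hat\mu_{1,a}+\hat\mu'_{1,a}<\sigma_a/4$. Lemma 3, applied to $-\phi_a/(4b)$, bounds the probability of this event by $2\exp(-n\sigma_a/(16b))$. Thus Lemma 4 applies. Using $|\delta_a|\le\sigma_a$, we obtain
$$\delta^\top W\Gamma W\delta\le\sum_a\sigma_aw_a^2\delta_a^2\le4A+H,$$
$$\operatorname{tr}(W\Gamma W\Gamma)\le\sum_{a,a'}w_a^2\Gamma_{aa'}^2\le b\sum_aw_a^2\sigma_a^2\le nH.$$

Clipping satisfies $|h-f|\le4f^2$ and $h^2\le f^2$. Hence
$$J\ge(\nu-\nu')f-12(\nu+\nu')f^2\ge\theta A-\frac1n-\theta^2V,$$
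where
$$V=n\langle W\delta,\hat\delta-\delta\rangle^2+12\,\hat\delta^\top W\Gamma W\hat\delta.$$
The bounds above give $\mathbb E[V\mid W]\le C(A+H)$. Two applications of Markov's inequality show that $V\le C(A+\kappa)$ with probability at least $7/8$. For small $c_1$, this implies $\theta^2V\le\theta A/2$, and so
$$nJ\ge c\min\Big\{n\varepsilon^2,\ \frac{n^2\varepsilon^4}K,\ \frac{n^3\varepsilon^4}{K^2}\Big\}-1.$$
This is at least $L+6$ when $n\ge CN(K)$. ∎

### C. Proposition 2 and Proof

The lower bound in [13] is stated for two small error probabilities. We need it when only the false alarm probability is small, so we include a proof.

**Proposition 2.** *Let $K\ge2$, $\gamma=10\varepsilon\le1/8$ and $L\ge20$. Suppose a randomized test uses $n$ independent samples from each of $p$ and $q$ on $[K]$. Suppose it rejects with probability at most $\psi^{-1/2}$ when $p=q$, and at least $1/2$ when $\|p-q\|_1\ge\gamma$. Then $n\ge cN(K)$.*

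*Let $p_0$ be uniform on $2\lfloor K/2\rfloor$ symbols. If the guarantees hold only for $p=p_0$ and $|q-p_0|\le\gamma p_0$, then $n\ge c(\sqrt{KL}+L)/\varepsilon^2$.*

*Proof.* Suppose a test has level $\psi^{-1/2}$ and power at least $1/4$ between two mixtures. By Cauchy–Schwarz, the second moment of their likelihood ratio is at least $\sqrt\psi/16\ge\exp(L/4)$.

We may take $K$ even. Let $p=p_0$ and pair the symbols. Give the two symbols of each pair the $q$-masses $(1\pm\gamma)/K$, in an independent random order. The second moment is at most
$$\cosh(2n\gamma^2/K)^{K/2}\le\exp\big(\min\{n\gamma^2,\ n^2\gamma^4/K\}\big).$$
This proves the second claim. It also gives $n^3\gamma^4/K^2\ge cL$ when $n\ge K/32$. It remains to prove this last inequality for $1\le n<K/32$.

Let $\eta=7\gamma$. We assign each symbol a pair of weights, and normalize to get $p$ and $q$. Symbol 1 has weights $(1,1)$. Every other symbol is independently *heavy* with probability $\alpha=n/K$, and then has weights $(1/n,1/n)$. Otherwise it is *light*. A light symbol has weights $(\eta/K,\eta/K)$ under the null. Under the alternative, it has weights $(2\eta/K,0)$ or $(0,2\eta/K)$ with equal probability.

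With probability at least $3/4$, there are at most $4n$ heavy symbols. Both total weights are then at most 7, and at least $K/2$ symbols are light. Under the alternative, this gives $\|p-q\|_1\ge\eta/7=\gamma$.

Observe independent Poisson counts with means $8n$ times the weights. With probability at least $0.98$, these supply at least $n$ samples from each distribution. In that case apply the test to $n$ randomly chosen samples from each, and otherwise do not reject. The level is $\psi^{-1/2}$ and the power is at least $1/4$.

Let $\lambda=8n\eta/K\le1$. For one symbol, consider the counts $(a,a')$ with $a+a'=j$. Their null and alternative probabilities agree when $j\le1$. For $j\ge2$ they differ by at most $(2\lambda)^j/(a!a'!)$, while the null probability is at least $\alpha e^{-16}8^j/(a!a'!)$. The $\chi^2$ divergence for one symbol is thus at most
$$\frac{e^{16}}\alpha\sum_{j\ge2}\frac{\lambda^{2j}}{j!}\le\frac{e^{16}\lambda^4}\alpha.$$
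By independence, the second moment is at most $\exp(Cn^3\gamma^4/K^2)$. ∎

### D. Proposition 3 and Proof

We use the notation of Section IV. Let $\nu_Q,\nu_P$ be the stationary laws of a window under the two models.

**Proposition 3.** *Suppose the training windows follow an $\varepsilon$-separated change. With probability at least $1/2$, there exist $g\in\operatorname{span}\{W\phi_i\}$ and $z_0\in\mathbb R$ such that*
$$\nu_Q(\langle g,\phi\rangle>z_0)-\nu_P(\langle g,\phi\rangle>z_0)\ge1/2.$$

*Proof.* At a cost of $2^{-9}$ in probability, assume that both training streams are stationary. Below we discard fewer than ten events, each of probability at most $0.01$. The constants $C$ do not depend on $C_2$.

For a window, let $\ell\lambda_x$ be the number of score times with hidden state $x$. Let $p$ be the conditional mean of $\phi$ given the hidden states and the coins. Thus $p=\sum_x\lambda_xQ'(x,\cdot)$ in the monitored stream, and $p=\sum_x\lambda_xP'(x,\cdot)$ in the reference stream. Write $p_i$ for the training windows, and $\bar p_{(i)}$ for their average over the stream containing window $i$.

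Let $f$ be a function of the hidden state and the coin. Splitting a window into $6t$ interleaved fast chains and applying Lemma 3 gives
$$\operatorname{Var}(\text{window average of }f)\le12t\,\mathbb Ef^2/\ell.\tag{8}$$

*Step 1: The weights.* Let $n\sigma$ be the sum of the emission distributions at all $2n$ training times. Then $\sum_a\sigma_a=2$ and $r^{-1}\sum_ip_i\le\sigma$.

Given the hidden paths, $n\hat\sigma_a$ is a sum of independent indicators with mean $n\sigma_a/2$. Chernoff's bound shows that $w_a\sigma_a>4$ has conditional probability at most $\exp(-n\sigma_a/16)$. Apply Lemma 4 conditionally, with $b=1$ and $K=s$. We may then assume that $H\le C\kappa$, where $\kappa=s/n+(s/n)^2$.

*Step 2: The spread within a stream.* With the convention $0/0=0$, put
$$V=\frac1r\sum_i\sum_a\frac{(p_i-\bar p_{(i)})_a^2}{\sigma_a}.$$
By Cauchy–Schwarz, one stream contributes at most
$$\sum_x\frac1r\sum_i\frac{(\lambda_{i,x}-\bar\lambda_x)^2}{\bar\lambda_x},$$
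where $\bar\lambda_x$ is the average over that stream.

Fix $x$ with $\mu=\mathbb E\lambda_x>0$. By (8), the event $\bar\lambda_x\ge\mu/2$ contributes at most $Ct/\ell$ to the expectation of the $x$-th term. On its complement, the term is at most $r\bar\lambda_x\le r\mu/2$. By (8), Lemma 3 and Chebyshev's inequality, the complement has probability at most $Ct/(r\ell\mu)$. Thus $\mathbb EV\le Ckt/\ell$, and we may assume that $V\le Ckt/\ell$.

*Step 3: A separating direction.* For each stream, consider the reduced convex hull
$$\Big\{\sum_ic_ip_i:\ 0\le c_i\le\frac{100}r,\ \sum_ic_i=1\Big\},$$
where the sums run over its training windows. Choose $u$ in the monitored hull and $v$ in the reference hull to minimize $A=\langle\delta,W\delta\rangle$, where $\delta=u-v$.

Optimality gives $\langle W\delta,u'-u\rangle\ge0$ for every $u'$ in the monitored hull. Hence fewer than $r/100$ monitored windows have $\langle W\delta,p_i-u\rangle<0$, since otherwise their average would lie in the hull and violate this inequality. Likewise, fewer than $r/100$ reference windows have $\langle W\delta,p_i-v\rangle>0$.

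Let $f=\operatorname{sign}(\pi'_Q-\pi'_P)$. The means of $\langle f,p\rangle$ in the two streams differ by at least $\varepsilon/2$. Therefore
$$\|\delta\|_1\ge\frac\varepsilon2-\frac{100}r\sum_i\big|\langle f,p_i\rangle-\mathbb E\langle f,p_i\rangle\big|.$$
By (8), for large $C_2$ we may assume that the right side is at least $\varepsilon/4$. Since $\sum_a1/w_a\le3$, it follows that $A\ge\varepsilon^2/48$.

*Step 4: The emission noise.* Replace each $p_i$ by $\phi_i$ in the expression for $\delta$. This gives a vector $\delta+\xi$. Set
$$g=W(\delta+\xi),\qquad z=(u+v)/2,\qquad z_0=\langle g,z\rangle.$$

Condition on the hidden paths, the coins and the weight observations. This fixes $W$, the $p_i$ and the coefficients $c_i$. The score observations remain independent, so $\xi$ has mean zero and
$$\operatorname{Cov}\xi\preceq\sum_i\frac{c_i^2}\ell\operatorname{diag}(p_i)\preceq\frac Cn\operatorname{diag}(\sigma).$$

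Write $\|y\|_*^2=\sum_a\sigma_aw_a^2y_a^2$. We have $|\delta_a|\le100\sigma_a$ and $r^{-1}\sum_ip_{i,a}^2\le r\sigma_a^2$. Separating the bad symbols of Lemma 4 from the others gives
$$\|\delta\|_*^2\le C(A+H),\qquad\frac1r\sum_i\|p_i-\bar p_{(i)}\|_*^2\le16V+rH.$$

For a monitored window, $p_i-z=(p_i-\bar p_{(i)})-(u-\bar p_{(i)})+\delta/2$. A reference window has the analogous decomposition. Convexity and $c_i\le100/r$ therefore give
$$\frac1r\sum_i\|p_i-z\|_*^2\le C(V+rH+A)\le Cr(A+\kappa).$$
The last step uses $k\le r$ and $t/\ell\le\varepsilon^2\le48A$.

Let $g^2$ denote the coordinatewise square. Its conditional mean satisfies $\mathbb E\langle\sigma,g^2\rangle\le\|\delta\|_*^2+CH$. It follows that
$$\Xi=\frac1r\sum_i\langle W\xi,p_i-z\rangle^2+\frac{\langle\sigma,g^2\rangle}\ell$$
has conditional mean at most $C(A+\kappa)/\ell$. The choice of $\ell$ gives $1/\ell\le\varepsilon^2/C_2$ and $\kappa/\ell\le2\varepsilon^4/C_2$. We may thus assume that $\Xi\le CA^2/C_2$.

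*Step 5: Fresh windows.* Take $C_2$ large. In each stream, at least 99% of the training windows then satisfy $|\langle W\xi,p_i-z\rangle|\le A/4$, and at least 99% satisfy $\langle g^2,p_i\rangle\le\ell A^2/1600$. For a monitored window,
$$\langle g,p_i\rangle-z_0=\langle W\delta,p_i-u\rangle+A/2+\langle W\xi,p_i-z\rangle.$$
By Step 3, the halfspaces
$$\{p:\langle g,p\rangle\ge z_0+A/4\},\qquad\{p:\langle g^2,p\rangle\le\ell A^2/1600\}$$
contain at least 98% and 99% of the monitored $p_i$, respectively.

These vectors lie in a fixed space of dimension at most $k$. Lemma 2 holds for all halfspaces at once, so we may assume that the vector $p$ of a $\nu_Q$-window lies in both with probability at least $0.95$.

Given the hidden states and coins of such a window, $\langle g,\phi\rangle$ has mean $\langle g,p\rangle$ and variance at most $\langle g^2,p\rangle/\ell$. Chebyshev's inequality gives $\nu_Q(\langle g,\phi\rangle>z_0)\ge0.94$. The symmetric argument gives $\nu_P(\langle g,\phi\rangle>z_0)\le0.06$. ∎
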